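# A SHORT CONVERGENCE PROOF FOR THE FRIEDLANDER–MARTÍNEZ ALGORITHMS FOR CONCAVE MAXIMIZATION WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Friedlander and Martínez (1992) gave an active set algorithm for maximizing a concave function with Lipschitz gradient over a bounded box, in which faces are abandoned along the "chopped gradient". They proved, with no nondegeneracy assumption, that either the algorithm stops at a solution, or its iterates settle in one face and all their limit points are solutions. We give a short, self-contained proof of this theorem. The box is cut into finitely many cells, from each of which the algorithm can escape at most once. Hence the iterates settle in one face, and optimality follows from direct estimates. The same count shows that there are at most $M^\eta$ escapes from a face of dimension $\eta$, where $M$ is the integer parameter of the algorithm; the original bound was $[2(M+1)\sqrt{\eta}\,]^\eta$. We also recover the convergence theorem for the projected gradient variant, under its original nondegeneracy condition.*

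Keywords: Optimization; box constraints; active set methods; chopped gradient.

## 1. INTRODUCTION

We are concerned with the problem

$$
\text{Maximize } f(x) \quad \text{s. t. } l\le x\le u, \tag{1.1}
$$

where the bounds are finite and $f$ is a concave function with Lipschitz continuous gradient.

An active set method for (1.1) works inside one face of the box until it meets the boundary of that face or decides to release some bounds. We call an iteration of the latter kind an *escape*. In the classical methods for quadratics (*see* [8, 9]), an escape takes place only at a maximizer of the current face. Since $f$ increases, that face is never seen again, and the number of escapes is finite. Friedlander and Martínez [5] kept this property for general concave functions without maximizing exactly on the face, by requiring the new point to be better than every point of the old face.

In [6] they weakened the requirement. The new point is only guaranteed to be better than the points of the old face within a fixed distance of the current iterate, so a face may be revisited. Their main result [6, Theorem 3.2] is that, when escapes follow the chopped gradient, the method still converges and identifies an optimal face in finitely many iterations, even on degenerate problems. The proof first shows, by a two-case analysis of subsequences of points and directions, that the inner iteration has a limit point stationary for its face. It deduces that every nonoptimal face is abandoned, then uses a compactness argument to show that it is eventually abandoned for good, and ends with a descent on the dimension of the remaining faces.

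The proof given here rests on two changes. The first is to apply the classical "never seen again" argument to *cells* instead of faces. If every edge of the box is divided into $M$ equal parts, the resulting cells have exactly the diameter that appears in the escape test, and there is at most one escape from each. This replaces both the compactness argument and the volume computation of [6], and it gives a smaller bound.

The second is to show that the iterates settle in one face before saying anything about optimality. In that face the internal gradient tends to zero, the failure of the escape test makes the chopped gradient do the same, and concavity finishes the proof. Optimal and nonoptimal faces never have to be distinguished, and no subsequence is needed to show that the function values tend to the maximum.

Several ingredients are not new. The estimates for escapes and for boundary steps are those of [6], and we prove them again. The estimate for the inner search is the standard one for Armijo's rule [1]; for its use inside faces, *see* [2, Lemmas 2.2 and 2.3]. Using a failed escape test to control the whole projected gradient is familiar from later methods, such as those of Dostál [4], Birgin and Martínez [3], and Birgin, Grapiglia and Marcondes [2]. Those methods use a different test, which compares two gradient norms linearly, while the sequel [7] to [6] treats quadratic functions. We know of no proof of the theorems of [6] other than the original one.

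**Notation**

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product of $\mathbb R^n$. Superscripts number the iterates, and the subscript $i$ indicates a component.

## 2. THE ALGORITHMS

**General Hypotheses**

Let $l,u\in\mathbb R^n$ with $l<u$, let $\Omega=\{x\mid l\le x\le u\}$, and let $P$ be the projection onto $\Omega$. The function $f$ is concave and continuously differentiable on $\Omega$, and for some $L>0$ its gradient $g$ satisfies

$$
\|g(x)-g(y)\|\le L\|x-y\| \qquad (x,y\in\Omega). \tag{2.1}
$$

Integration along a segment gives

$$
f(x+s)-f(x)\ge\langle g(x),s\rangle-\frac L2\|s\|^2 \qquad (x,\ x+s\in\Omega). \tag{2.2}
$$

The active set of $x\in\Omega$ is

$$
I(x)=\{i\mid x_i=l_i\}\cup\{n+i\mid x_i=u_i\}.
$$

The points with active set $I$ form the open face $F_I$, whose closure is $\bar F_I=\{x\in\Omega\mid I(x)\supseteq I\}$. A coordinate $i$ is *free* on $F_I$ if neither $i$ nor $n+i$ is in $I$, and *fixed* otherwise. Let $\mathcal S(F_I)$ be the space of vectors whose fixed coordinates vanish, and put

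$$
D_I=\operatorname{diam}F_I,\qquad \gamma_I=\min\{u_i-l_i\mid i\text{ fixed}\}>0,
$$

with $\gamma_\emptyset=+\infty$.

For $x\in\bar F_I$, the *internal gradient* $g_I(x)$ is the orthogonal projection of $g(x)$ onto $\mathcal S(F_I)$. The *chopped gradient* is given by

$$
(g_I^c(x))_i=
\begin{cases}
\max\{g_i(x),0\} & \text{if } i\in I,\\
\min\{g_i(x),0\} & \text{if } n+i\in I,\\
0 & \text{if } i \text{ is free.}
\end{cases}
$$

Both are continuous on $\bar F_I$. For $x\in F_I$, the *projected gradient* is $g_p(x)=g_I(x)+g_I^c(x)$.

Concavity will be used only through the next lemma.

**LEMMA 2.1:** *If $x\in F_I$, then*

$$
f(y)\le f(x)+\|g_I(x)\|\,\|y-x\| \quad\text{for all } y\in F_I, \tag{2.3}
$$

$$
f(y)\le f(x)+\|g_p(x)\|\,\|y-x\| \quad\text{for all } y\in\Omega. \tag{2.4}
$$

*In particular, $x$ solves (1.1) if $g_p(x)=0$.*

*Proof:* By concavity, $f(y)-f(x)\le\langle g(x),y-x\rangle$. If $y\in F_I$, then $y-x\in\mathcal S(F_I)$, so the right-hand side equals $\langle g_I(x),y-x\rangle$.

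The vector $g_p(x)$ is obtained from $g(x)$ by setting to zero the components with $x_i=l_i$, $g_i(x)<0$ or with $x_i=u_i$, $g_i(x)>0$. For these components and any $y\in\Omega$ we have $g_i(x)(y_i-x_i)\le0$. So the right-hand side is always at most $\langle g_p(x),y-x\rangle$. The Cauchy–Schwarz inequality gives both claims. $\square$

We now state the algorithms of [6], with the original numbering of the steps.

**ALGORITHM 2.1:** Fix an integer $M\ge1$, numbers $0<\sigma<2/L$ and $\theta,\alpha\in(0,1)$, and a point $x^0\in\Omega$. Let $x=x^k\in F_I$ be the current iterate. If $g_p(x)=0$, the algorithm stops. Otherwise, put

$$
D=D_I/M,\qquad v=g_I(x),\qquad e=g_I^c(x),
$$

and proceed as follows until $x^{k+1}$ is defined.

*Step 1 (Escape test).* Let $t=\min\{\gamma_I,\ \|e\|/L\}$. If

$$
D\|v\|<\frac L2\,t^2, \tag{2.5}
$$

go to Step 2. Otherwise, go to Step 3.

*Step 2 (Escape).* Set $x^{k+1}=P(x+\lambda e)$, with any $\lambda>0$ for which

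$$
f(x^{k+1})>f(x)+D\|v\|. \tag{2.6}
$$

*Step 3 (Boundary test).* If $x+\sigma v\notin F_I$, go to Step 6.

*Step 4 (First trial).* Call $s$ *admissible* if $s\in\mathcal S(F_I)$, $x+s\in\Omega$ and $\langle v,s\rangle\ge\theta\|v\|\|s\|$. Choose an admissible $s$ with $\|s\|\ge\sigma\|v\|$.

*Step 5 (Backtracking).* If

$$
f(x+s)\ge f(x)+\alpha\langle v,s\rangle, \tag{2.7}
$$

set $x^{k+1}=x+s$. Otherwise, replace $s$ by an admissible vector of length between $0.1\|s\|$ and $0.9\|s\|$, and repeat this step.

*Step 6 (Boundary step).* Set $x^{k+1}=x+\bar\lambda v$, where $\bar\lambda=\max\{\lambda\ge0\mid x+\lambda v\in\Omega\}$.

**ALGORITHM 2.2:** This is Algorithm 2.1 with $e=g_p(x)$ and with one preliminary step.

*Step 0 (Feasibility test).* If $g_I^c(x)\ne0$ and $x+\gamma_I\,e/\|e\|\in\Omega$, go to Step 1. Otherwise, go to Step 3.

*Remark:* The presentation differs from that of [6] in three places.

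(a) The two alternatives of the original Step 1 are the cases $t=\gamma_I$ and $t=\|e\|/L$ of (2.5). We have multiplied them by $D$, so that the test also makes sense at a vertex.

(b) The original Step 4 truncates an infeasible direction and, if it becomes too short, replaces it by the longest feasible multiple of $v$. Since $x+\sigma v\in F_I$ at that stage, the result is always one of the choices allowed above.

(c) Step 5 is described in [6] as a search in $\bar F_I$, and we have made the feasibility of its trial points explicit. Remark (ii) of Section 3 covers trial points outside $\Omega$.

## 3. CONVERGENCE RESULTS

The following statements contain Theorems 3.1, 3.2 and 3.3 of [6]. The General Hypotheses are assumed throughout.

**THEOREM 3.1:** *In both algorithms, every iteration can be completed and gives $f(x^{k+1})>f(x^k)$. If $x^k\in F_I$, then Step 5 produces a point of $\bar F_I$, and Step 6 a point of $\bar F_I\setminus F_I$.*

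**THEOREM 3.2:** *If Algorithm 2.1 stops, its last iterate solves (1.1). If it does not stop, then:*

(3.1) *From some index $k_0$ on, all iterates lie in a single open face $F_I$, and $\bar F_I$ contains a solution of (1.1).*

(3.2) *All limit points of $\{x^k\}$ solve (1.1).*

For Algorithm 2.2 we use the same additional hypothesis as [6].

**Nondegeneracy Condition**

*For every face $F_I$, the zeros of $g_I$ in $\bar F_I$ all lie in $F_I$.*

This expresses the absence of degenerate stationary points: a zero of $g_I$ in $\bar F_I\setminus F_I$ is stationary for its own face and has a vanishing partial derivative at an active bound.

**THEOREM 3.3:** *Under the Nondegeneracy Condition, the conclusions of Theorem 3.2 hold for Algorithm 2.2.*

We begin with two lemmas about a single iteration of either algorithm, in the notation of Section 2.

**LEMMA 3.1:** *Let $e\ne0$, let $0\le\tau\le\gamma_I$ be a real number, and put $z=x+\tau e/\|e\|$. Then $l_i\le z_i\le u_i$ for every fixed coordinate $i$. If $e=g_I^c(x)$, then $z\in\Omega$.*

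*Proof:* A fixed coordinate starts at one end of $[l_i,u_i]$ and moves toward the other by at most $\tau\le u_i-l_i$. If $e=g_I^c(x)$, the free coordinates do not move. $\square$

**LEMMA 3.2:** *If Step 4 is reached with $v\ne0$, then Steps 4 and 5 can be carried out, the backtracking ends, and*

$$
f(x^{k+1})-f(x^k)\ge c\,\|v\|^2,\qquad\text{where } c=\alpha\theta\min\Big\{\sigma,\ \frac{(1-\alpha)\theta}{5L}\Big\}. \tag{3.3}
$$

*Proof:* One may always choose $\sigma v$ in Step 4 and $s/2$ in Step 5. For any admissible $s$ we have $\langle g(x),s\rangle=\langle v,s\rangle\ge\theta\|v\|\|s\|$, so (2.2) gives

$$
f(x+s)-f(x)-\alpha\langle v,s\rangle\ \ge\ \|s\|\Big((1-\alpha)\theta\|v\|-\frac L2\|s\|\Big).
$$

Thus every rejected vector is longer than $2(1-\alpha)\theta\|v\|/L$. The lengths decrease geometrically, so the backtracking ends. The accepted $s$ is either the first trial or at least a tenth as long as a rejected one. Hence $\|s\|\ge\min\{\sigma,(1-\alpha)\theta/(5L)\}\,\|v\|$. By (2.7), $f$ increases by at least $\alpha\theta\|v\|\|s\|$. $\square$

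*Proof of Theorem 3.1:* Suppose that Step 2 is reached. By (2.5), $t>0$ and $e\ne0$. The point $z=x+te/\|e\|$ lies in $\Omega$, by Lemma 3.1 for Algorithm 2.1, and by Step 0 and the convexity of $\Omega$ for Algorithm 2.2. Since $\langle g(x),e\rangle=\|e\|^2$ and $\|e\|\ge Lt$, inequalities (2.2) and (2.5) give

$$
f(z)-f(x)\ \ge\ t\|e\|-\frac L2t^2\ \ge\ \frac L2t^2\ >\ D\|v\|.
$$

So $\lambda=t/\|e\|$ is a valid choice, and every valid choice increases $f$ by (2.6).

Suppose now that Step 3 is reached. Then $v\ne0$. Otherwise we would have $e=g_I^c(x)=g_p(x)\ne0$, and both the test of Step 0 (by Lemma 3.1) and the test (2.5) would have succeeded. Steps 4 and 5 are therefore covered by Lemma 3.2, and admissibility gives $x^{k+1}\in\bar F_I$.

In Step 6, the point $x+\lambda v$ lies in $F_I$ for $0\le\lambda<\bar\lambda$, and in $\bar F_I\setminus F_I$ for $\lambda=\bar\lambda$. By Step 3, $0<\bar\lambda\le\sigma<2/L$. By (2.2), $f$ increases by at least $\bar\lambda(1-L\bar\lambda/2)\|v\|^2>0$. $\square$

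We now count the escapes.

**LEMMA 3.3:** *In either algorithm, Step 2 is executed at no more than $M^{\eta}$ iterates of a face $F_I$ of dimension $\eta$.*

*Proof:* For each free coordinate, partition $(l_i,u_i)$ into $M$ intervals of equal length. This partitions $F_I$ into $M^\eta$ cells of diameter $D_I/M=D$. If Step 2 is executed at $x^k\in F_I$, then by (2.3) and (2.6) every $y$ in the cell of $x^k$ satisfies

$$
f(y)\le f(x^k)+D\|g_I(x^k)\|<f(x^{k+1}).
$$

The function values increase, so no later iterate lies in that cell. $\square$

*Proof of Theorem 3.2:* If the algorithm stops, Lemma 2.1 applies. Assume that it does not.

By Lemma 3.3 there are finitely many escapes. By Theorem 3.1, every other iteration gives $I(x^{k+1})\supseteq I(x^k)$, and the inclusion is strict for Step 6. So from some $k_0$ on, all iterates lie in one face $F_I$ and all iterations end at Step 5. Since $f$ is bounded on $\Omega$, summing (3.3) over $k\ge k_0$ yields

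$$
g_I(x^k)\to0. \tag{3.4}
$$

For $k\ge k_0$ the test (2.5) fails, that is,

$$
\frac L2\Big(\min\{\gamma_I,\ \|g_I^c(x^k)\|/L\}\Big)^2\le D\|g_I(x^k)\|.
$$

As $\gamma_I>0$, it follows that $g_I^c(x^k)\to0$, and hence $g_p(x^k)\to0$. By (2.4),

$$
0\le\max_\Omega f-f(x^k)\le\|g_p(x^k)\|\operatorname{diam}\Omega\to0.
$$

This proves (3.2). The compact set $\bar F_I$ contains a limit point of $\{x^k\}$, which proves (3.1). $\square$

*Proof of Theorem 3.3:* The preceding proof applies unchanged up to (3.4). Let $\bar x\in\bar F_I$ be any limit point, say $x^k\to\bar x$ for $k\in K$. Then $g_I(\bar x)=0$, so $\bar x\in F_I$ by the Nondegeneracy Condition. By Lemma 2.1, it suffices to show that $g_I^c(\bar x)=0$.

Suppose not. Along $K$, the vectors $g_I^c(x^k)$ and $e^k=g_p(x^k)$ both tend to $g_I^c(\bar x)\ne0$. By (3.4), inequality (2.5) then holds for large $k\in K$. The free coordinates of $x^k+\gamma_I e^k/\|e^k\|$ tend to those of $\bar x$, which lie strictly between their bounds. Its fixed coordinates are feasible by Lemma 3.1. So the test of Step 0 also succeeds for large $k\in K$. This gives infinitely many escapes, contrary to Lemma 3.3. $\square$

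*Remarks:* (i) Only Step 2 can lead from $F_I$ to a point outside $\bar F_I$. Lemma 3.3 therefore bounds the number of such transitions by $M^\eta$, in place of the bound $[2(M+1)\sqrt\eta\,]^\eta$ obtained in [6] by comparing volumes. Summing over the faces, either algorithm makes at most $(M+2)^n$ escapes in all. These bounds do not require nondegeneracy.

(ii) Suppose that $f$ is continuously differentiable on all of $\mathbb R^n$, and that trial points which fail (2.7) are allowed to lie outside $\Omega$, the iterates being feasible. Theorems 3.2 and 3.3 remain true. Given $\varepsilon>0$, uniform continuity of $g$ near $\Omega$ provides $\delta>0$ such that

$$
f(x+s)-f(x)\ge\langle g(x),s\rangle-(1-\alpha)\theta\varepsilon\|s\|\qquad(x\in\Omega,\ \|s\|\le\delta).
$$

When $\|v\|\ge\varepsilon$, every rejected vector is then longer than $\delta$. As in Lemma 3.2, Step 5 increases $f$ by at least $\alpha\theta\varepsilon\min\{\sigma\varepsilon,\delta/10\}$. This gives strict increase and (3.4), which are the only uses of (3.3).

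## 4. FINAL REMARKS

For $M=1$ the cells are the open faces themselves, and Lemma 3.3 is the argument that a face is never revisited after an escape, as in [5]. The milder rule of [6] is thus governed by the same argument on a finer partition of the box.

The count uses nothing about an escape except feasibility and (2.6). Consequently, Theorem 3.2 and the bound $M^\eta$ remain valid if Step 2 of Algorithm 2.1 accepts any point of $\Omega$ that satisfies (2.6), whether or not it lies on the projected path.
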